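# Solving Strongly Quasiconvex Pseudomonotone Equilibrium Problems from the Signs of the Bifunction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equilibrium problems on a closed convex subset of $\mathbb R^n$ whose bifunction is continuous, pseudomonotone and strongly quasiconvex in its second argument. We solve them by asking only for signs of the bifunction, without proximal steps, subgradients or problem constants. A randomized projection method converges almost surely under these assumptions alone, and a restarted cutting plane method does so with squared error $o(1/k)$. The latter converges linearly if, near the solution, strong subgradients exist or the bifunction is Hölder continuous in its second argument. For Lipschitz problems on a ball, with fixed constants and $n\ge4$, distance $\varepsilon$ is reached with $O(n^2\log n\log(n/\varepsilon))$ expected sign queries. This number is optimal up to a factor $O(\log^2n)$ when $\varepsilon\le n^{-5}$. If pseudomonotonicity is replaced by the existence of a Minty solution, exponentially many queries are needed.

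**Keywords:** Nonconvex optimization; Equilibrium problems; Strong quasiconvexity; Derivative-free methods; Oracle complexity

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. The equilibrium problem reads

$$\text{find } x^*\in K:\quad f(x^*,y)\ge0,\ \ \forall\,y\in K.\tag{EP}$$

Minimization, variational inequalities and Nash games all fit this model [2, 4]. We study the case in which $f$ is continuous and pseudomonotone and each $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma$.

Iusem and Lara [6] treated this case by proximal point methods, under a Lipschitz-type condition whose constant is small relative to $\gamma$. In that setting, Després and Pischke [3] obtained the rate $O(1/k)$ for the squared error. Yen and Muu gave subgradient and extragradient methods for quasiconvex bifunctions [19, 20]. For strongly quasiconvex minimization, sublinear rates for subgradient methods appear in [11, 14].

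Our starting point is the theorem of Lara, Marcavillaca and Yen [12, Theorem 3.1], which gives convergence with no Lipschitz-type condition. Each iteration of their method needs a global solution of a nonconvex proximal problem and an element of the strong subdifferential of [7]. Their theorem assumes that these subdifferentials are uniformly bounded at the iterates, which excludes iterates on the boundary of $K$. The convergence can be sublinear even for a quadratic in one variable (Remark 3.2).

In this paper we obtain convergence without the proximal problem, the subgradients or the boundedness assumption, and we add rates and lower bounds. Our methods learn about $f$ only through *sign queries*, each of which returns the sign of $f(x,y)$ at a chosen pair in $K\times K$. The results are as follows.

1. Under continuity, pseudomonotonicity and strong quasiconvexity alone, a projection method converges almost surely (Theorem 3.1), and a restarted cutting plane method has squared error $o(1/k)$ (Corollary 3.1).
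2. The cutting plane method converges linearly if strong subgradients merely exist near the solution, as is presupposed in [12], or if $f(x,\cdot)$ is uniformly Hölder continuous there. An iteration costs $O(n\log 2n)$ queries on average. For compact $K$ and global hypotheses, the error bounds are explicit (Theorem 3.2).
3. Every randomized method needs $\Omega(n^2\log(1/\varepsilon)/\log n)$ sign queries to reach distance $\varepsilon\le n^{-5}$, even on smooth monotone Lipschitz problems on a ball (Theorem 4.1). On this class our method is optimal up to a factor $O(\log^2 n)$.
4. If pseudomonotonicity is weakened to the existence of a Minty solution, which is all that the convergence argument of [12] draws from it, then $\Omega(4^n)$ queries are needed (Theorem 4.2).

Our rates depend on $n$, and we count queries rather than arithmetic operations.

Several ingredients are known. The method of centers of gravity is classical [15], as is convex minimization from function values [15, 16]. Comparison oracles are studied in [9] for smooth convex functions and in [17] for preferences with regular level sets. We compute normals by the random finite difference technique of Lee, Sidford and Vempala [13]. Our first lower bound adapts the hard functions, and the use of product sets and quantiles, from Kerger [10]. That paper and [21] prove bounds of order $n^2/\log n$ for minimization from exact values, with no factor $\log(1/\varepsilon)$.

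The difference from minimization is that the relation $f(x,y)\le0$ need not be transitive, as in the demand theory of [18]. There is no objective function, so there is no best point found so far. We use pseudomonotonicity to find the interior balls that the technique of [13] requires, and we select the output from the geometry of the cuts.

## 2 Preliminaries and Basic Definitions

We write $\mathbb B(x,r)$ for a closed Euclidean ball, $\mathbb B:=\mathbb B(0,1)$, $e_i$ for the coordinate vectors and $P_K$ for the projection onto $K$. A *convex body* is a compact convex set with nonempty interior. The set $K$ is known to the methods. Passing to its affine hull, we assume that $\operatorname{int}K\neq\emptyset$ and $n\geq1$.

A function $h:K\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma>0$ if, for all $x,y\in K$ and $t\in[0,1]$,

$$h(ty+(1-t)x)\le\max\{h(x),h(y)\}-t(1-t)\frac\gamma2\|x-y\|^2.\tag{2.1}$$

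For $\beta>0$, the *strong subdifferential* $\partial^K_{\beta,\gamma}h(y)$ of [7] consists of the vectors $\xi$ such that, for all $q\in K$ and $t\in[0,1]$,

$$\max\{h(q),h(y)\}\ge h(y)+\frac t\beta\langle\xi,q-y\rangle+\frac t2\Big(\gamma-\frac t\beta-t\gamma\Big)\|q-y\|^2.$$

Letting $t\downarrow0$ and taking $t=1$ give, respectively,

$$h(q)\le h(y)\ \Longrightarrow\ \langle\xi,q-y\rangle\le-\frac{\beta\gamma}2\|q-y\|^2,\tag{2.2}$$

$$\langle\xi,q-y\rangle\le\beta\max\{h(q)-h(y),0\}+\frac12\|q-y\|^2.\tag{2.3}$$

A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. A *Minty solution* is a point $u\in K$ with $f(x,u)\le0$ for all $x\in K$.

**Lemma 2.1.** ([6, Proposition 3.1]) *Let $f$ be continuous, pseudomonotone and zero on the diagonal, and let every $f(x,\cdot)$ be strongly quasiconvex with modulus $\gamma>0$. Then* (EP) *has exactly one solution.*

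**Lemma 2.2.** ([5] and [8, Theorem 4.1]) *Let $P$ be a convex body with centroid $c$. Every closed halfspace containing $c$ contains at least a fraction $1/e$ of the volume of $P$. Moreover, there is an invertible affine map $T$ with $T(0)=c$ and $\mathbb B\subseteq T^{-1}(P)\subseteq n\mathbb B$.*

We call an invertible affine map $T$ a *rounding* of $P$ if $\mathbb B\subseteq T^{-1}(P)\subseteq2n\mathbb B$ and every closed halfspace containing $T(0)$ contains at least a third of the volume of $P$. Roundings exist by Lemma 2.2. The slack in the constants leaves room for centroids estimated by sampling, as in [1].

## 3 Sign Methods for Nonconvex Equilibrium Problems

Throughout this section we make the basic assumptions of [12], with continuity required only on $K\times K$.

$(A0)$ $f(x,x)=0$ for all $x\in K$.

$(A1)$ $f$ is continuous on $K\times K$.

$(A2)$ $f$ is pseudomonotone.

$(A3)$ Each $f(x,\cdot)$, $x\in K$, is strongly quasiconvex with modulus $\gamma>0$.

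Let $x^*$ be the solution of (EP), and put

$$U(x):=\{y\in K: f(x,y)\le0\}.$$

**Remark 3.1.** The assumptions have three immediate consequences.

(i) $U(x)$ is closed and convex, and it contains $x$ and $x^*$.

(ii) For all $x,y\in K$, we have $y\in U(x)$ or $x\in U(y)$.

(iii) The point $x$ does not lie strictly between two distinct points of $U(x)$, since (2.1) would then give $f(x,x)<0$.

Both of our methods use the following procedure. Its inputs are $\eta\in\,]0,1]$ and an invertible affine map $T$ with $T(\mathbb B)\subseteq K$. In the procedure and in Proposition 3.1 we work in the coordinates given by $T$, so that $y$ stands for $T(y)$. Remark 3.1 is unaffected by this change of coordinates.

---

**Procedure** $\operatorname{Cut}(T,\eta)$

**Step 0.** Set $\rho=\frac\eta8$, $\kappa=\frac{\rho}{16n(n+1)}$, $r=\frac\kappa{n+1}$, $a=\frac r{4\sqrt n}$ and $b=\frac{ar}{8n}$.

**Step 1.** Draw $z$ and $16(n+1)$ further points independently and uniformly from $Q=[-\rho/\sqrt n,\rho/\sqrt n]^n$. Let $y^0,\dots,y^n$ be the first $n+1$ of the further points that belong to $U(z)$. If there are too few, or if some $y^j$ is at distance less than $\kappa$ from the affine hull of the others, repeat Step 1. Otherwise, let $p$ be their average, and write
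$$G(v):=\inf\{s>0:p+v/s\in U(z)\}.$$

**Step 2.** Draw $u$ uniformly from $z-p+[-a,a]^n$. By bisection on $s\in[\frac12,\frac32]$, compute approximations $\widetilde G$ of $G$ at $u$ and at all $u\pm be_i$, with error at most $b/(16n)$. Set
$$d_i^+=\frac{\widetilde G(u+be_i)-\widetilde G(u)}b,\qquad d_i^-=\frac{\widetilde G(u)-\widetilde G(u-be_i)}b.$$
If $\sum_i(d_i^+-d_i^-)>\frac12$, repeat Step 2.

**Step 3.** Return $z$ and $g=d^+/\|d^+\|$.

---

Randomness affects the cost of the procedure, but not the validity of its output.

**Proposition 3.1.** *The procedure stops almost surely, after $O(n\log(2n/\eta))$ sign queries in expectation. Its output satisfies $\|z\|\le\eta$, $\|g\|=1$ and, for every $w$,*

$$\frac{z+w}2\in U(z)\ \Longrightarrow\ \langle g,w\rangle\le\eta(4+\|w\|).\tag{3.1}$$

*Proof. Step 1.* Let $\mu$ be the uniform probability on $Q\subseteq\rho\mathbb B$. By Remark 3.1(ii) and symmetry, $\int\mu(U(z))\,d\mu(z)\ge\frac12$. Hence $\mu(U(z))\ge\frac14$ with probability at least $\frac13$.

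Fix such a $z$, and extend the further points to an infinite independent sequence. The waiting time for $n+1$ points of $U(z)$ has mean at most $4(n+1)$, so it exceeds $16(n+1)$ with probability at most $\frac14$. These $n+1$ points are independent, with law $\mu(\cdot\mid U(z))\le4\mu$.

A unit vector has a coordinate of absolute value at least $1/\sqrt n$. Integrating along that coordinate shows that the $\kappa$-neighborhood of a hyperplane has $\mu$-measure at most $\kappa n/\rho$. The distance test therefore fails with probability at most $4(n+1)\kappa n/\rho=\frac14$.

Thus each attempt at Step 1 succeeds with probability at least $\frac16$. On success, the simplex with vertices $y^j$ has all heights at least $\kappa$, so $\mathbb B(p,r)\subseteq U(z)$.

*Step 2.* It follows that $G$ is sublinear and $(1/r)$-Lipschitz, and that $G(v)\le s$ if and only if $p+v/s\in U(z)$. By Remark 3.1(iii), $z$ is a boundary point of $U(z)$, so $G(z-p)=1$.

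The points $u$ and $u\pm be_i$ are within $r/2$ of $z-p$, so their $G$-values lie in $[\frac12,\frac32]$. The points tested by bisection have norm at most $\rho+2(2\rho+r/2)<1$, and hence lie in $K$. One attempt uses $O(n\log(2n/\eta))$ queries.

Let $D_i^\pm$ be the difference quotients formed with $G$ in place of $\widetilde G$. Then
$$|D_i^\pm-d_i^\pm|\le\frac1{8n},\qquad |D_i^\pm|\le\frac1r,\qquad D_i^-(u)=D_i^+(u-be_i)\le D_i^+(u).$$
When $D_i^+-D_i^-$ is integrated in $u_i$, everything cancels except two integrals over intervals of length $b$. Hence
$$\mathbb E\sum_i(D_i^+-D_i^-)\le\frac{nb}{ar}=\frac18.$$
With probability at least $\frac12$ this sum is at most $\frac14$, and then the test is passed. This proves the claims on termination and cost.

*Step 3.* When the test is passed, $\sum_i(D_i^+-D_i^-)\le\frac34$. Let $\zeta$ be a subgradient of the convex function $G$ at $u$. Since $D_i^-\le\zeta_i\le D_i^+$, we have $\|d^+-\zeta\|\le1$.

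Sublinearity gives $\langle\zeta,\cdot\rangle\le G$ and $\langle\zeta,u\rangle=G(u)\ge\frac34$. As $\|u\|\le9\rho/4$ and $\rho\le\frac18$, we get $\|\zeta\|\ge\frac1{3\rho}$ and $\|d^+\|\ge\frac1{5\rho}$.

For $y\in U(z)$ we have $\langle\zeta,y-p\rangle\le1$, and therefore
$$\langle g,y\rangle\le\|p\|+5\rho(1+\|y-p\|)\le\eta(1+\|y\|).$$
Taking $y=(z+w)/2$ and using $\|z\|\le\eta\le1$ gives (3.1). □

The next result shows that the premise of (3.1) can fail, for $w$ in a small homothetic copy of the feasible set around $x^*$, only when $z$ is near $x^*$. It gives better estimates under either of two optional conditions on a set $C\subseteq K$.

$(B1)$ There is $\beta>0$ such that $\partial^K_{\beta,\gamma}f(x,\cdot)(y)\ne\emptyset$ for all $x,y\in C$.

$(B2)$ There are $H>0$ and $\nu\in\,]0,1]$ such that $|f(x,y)-f(x,y')|\le H\|y-y'\|^\nu$ for all $x,y,y'\in C$.

**Proposition 3.2.** *Let $C\subseteq K$ be a convex body containing $x^*$, with diameter $D$, and let $\Delta:=\max_{C\times C}f$. Suppose that $x\in C$, $\lambda\in\,]0,\frac12]$, $w\in x^*+\lambda(C-x^*)$ and $\frac{x+w}2\notin U(x)$. Then the following assertions hold.*

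(a) $\displaystyle\|x-x^*\|^2\le\frac{32\Delta}{\gamma\lfloor\log_2(1/\lambda)\rfloor}$.

(b) *If $(B1)$ holds on $C$, then* $\displaystyle\|x-x^*\|^2\le\frac{16\beta\Delta+2D^2}{\beta\gamma}\,\lambda$.

(c) *If $(B2)$ holds on $C$, then* $\displaystyle\|x-x^*\|^2\le\frac{8H}\gamma(D\lambda)^\nu$.

*Proof.* Put $h=f(x,\cdot)$ and $R=\|x-x^*\|$, and write $w=x^*+\lambda(v-x^*)$ with $v\in C$. For $t\in[0,1]$, let
$$p_t:=\frac{x+x^*}2+\frac t2(v-x^*)\in C.$$
We have $h(x)=0$, $h(x^*)\le0$ and $h(p_\lambda)>0$.

(a) The points $(p_t+x)/2$ and $(p_t+x^*)/2$ are at distance $R/2$, and their midpoint is $p_{t/2}$. At both of them $h$ is at most $\max\{h(p_t),0\}$. By (2.1),
$$h(p_{t/2})\le\max\{h(p_t),0\}-\frac{\gamma R^2}{32}.$$
Thus $h(p_{t/2})>0$ implies $h(p_t)\ge h(p_{t/2})+\gamma R^2/32$. Starting from $p_\lambda$, we can double the parameter $J=\lfloor\log_2(1/\lambda)\rfloor$ times. This gives $\Delta\ge J\gamma R^2/32$.

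(b) Take $\xi\in\partial^K_{\beta,\gamma}h(p_\lambda)$. Adding (2.2) for $q=x$ and $q=x^*$, we get
$$\lambda\langle\xi,v-x^*\rangle\ge\frac{\beta\gamma}2\big(\|x-p_\lambda\|^2+\|x^*-p_\lambda\|^2\big)\ge\frac{\beta\gamma R^2}4.$$
On the other hand, (2.3) with $q=p_1$ gives
$$\frac{1-\lambda}2\langle\xi,v-x^*\rangle\le\beta\Delta+\frac{D^2}8.$$
Since $\lambda\le\frac12$, the two inequalities yield the claim.

(c) By (2.1), $h(p_0)\le-\gamma R^2/8$. Hence $0<h(p_\lambda)\le-\gamma R^2/8+H(D\lambda)^\nu$. □

Our first method keeps the projection step of [12]. One call of the procedure replaces the proximal step, the Armijo search and the subgradient.

---

**Algorithm 1** Projection method with sign queries

**Step 0.** Take $x^0\in K$ and $\{\alpha_k\}_k\subseteq\,]0,1]$, and set $k=0$.

**Step 1.** Choose a ball $\mathbb B(c^k,r_k)\subseteq K\cap\mathbb B(x^k,\alpha_k)$ with $r_k>0$, and let $T_k(y)=c^k+r_ky$. Compute $(z,g^k)=\operatorname{Cut}(T_k,\alpha_k)$ and set $z^k=T_k(z)$.

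**Step 2.** Set $x^{k+1}=P_K(x^k-\alpha_kg^k)$, increase $k$ by one and return to Step 1.

---

Given Propositions 3.1 and 3.2, its analysis follows the usual pattern for normalized subgradient methods (compare [19]).

**Theorem 3.1.** *Suppose that $(A0)$–$(A3)$ hold, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then, almost surely, Algorithm 1 is well defined and both $\{x^k\}_k$ and $\{z^k\}_k$ converge to $x^*$.*

*Proof.* Almost surely all calls of the procedure stop. Since $r_k+\|c^k-x^k\|\le\alpha_k\le1$, relation (3.1) gives, in the original coordinates,

$$\frac{z^k+w}2\in U(z^k)\ \Longrightarrow\ \langle g^k,w-x^k\rangle\le\alpha_k(5+\|w-x^k\|).\tag{3.2}$$

For every $y\in K$, nonexpansiveness of $P_K$ gives

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\alpha_k\langle g^k,y-x^k\rangle+\alpha_k^2.\tag{3.3}$$

By Remark 3.1(i), we may take $w=y=x^*$, and so
$$\|x^{k+1}-x^*\|^2\le(1+\alpha_k^2)\|x^k-x^*\|^2+12\alpha_k^2.$$
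Since $\sum_k\alpha_k^2<\infty$, the sequence $\|x^k-x^*\|$ has a finite limit $L$. As $\|z^k-x^k\|\le\alpha_k$, also $\|z^k-x^*\|\to L$.

Suppose that $L>0$. Take a convex body $C\subseteq K$ containing $x^*$ and all $z^k$. By Proposition 3.2(a), there is $\lambda\in\,]0,\frac12]$ such that, for all large $k$, the premise of (3.2) holds for every $w\in x^*+\lambda(C-x^*)$.

This set contains a ball $\mathbb B(y,\delta)$ with $\delta>0$. Taking $w=y+\delta g^k$ in (3.2) gives $\langle g^k,y-x^k\rangle\le-\delta+O(\alpha_k)$. Then (3.3) yields
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\delta\alpha_k+O(\alpha_k^2),$$
which contradicts the assumptions on the stepsizes. Hence $L=0$. □

To obtain rates, we keep all the cuts. The output is the trial point whose normalized cut is closest to being active at the current center.

---

**Algorithm 2** Cutting plane method with sign queries

**Step 0.** Take a convex body $C\subseteq K$, and set $P_0=C$ and $k=0$.

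**Step 1.** Take a rounding $T_k$ of $P_k$ and set $c^k=T_k(0)$. If $k\ge1$, choose $i\in\{0,\dots,k-1\}$ maximizing $\ell_i(c^k)$, and output $x^k=z^i$.

**Step 2.** Compute $(z,g)=\operatorname{Cut}(T_k,\frac1{100n^3})$ and set $z^k=T_k(z)$. Let $\ell_k$ be the positive multiple of
$$y\mapsto\langle g,T_k^{-1}(y)\rangle-\frac1{4n}$$
whose maximum over $C$ is $1$.

**Step 3.** Set $P_{k+1}=\{y\in P_k:\ell_k(y)\le0\}$, increase $k$ by one and return to Step 1.

---

The affine function in Step 2 is positive at $T_k(g)\in C$ and negative at $c^k\in\operatorname{int}P_k$. Thus $\ell_k$ is well defined and $P_{k+1}$ is a convex body. We set

$$\lambda_k:=4n\,(3/4)^{k/n}.$$

**Proposition 3.3.** *If $x^*\in C$ and $\lambda_k\le1$, then there is $w\in x^*+\lambda_k(C-x^*)$ such that $\frac{x^k+w}2\notin U(x^k)$.*

*Proof.* Since $(4+18n^2)/(100n^3)<1/(4n)$, relation (3.1) gives, for every $j$,

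$$\|T_j^{-1}(w)\|\le18n^2\ \text{ and }\ \frac{z^j+w}2\in U(z^j)\quad\Longrightarrow\quad\ell_j(w)\le0.\tag{3.4}$$

Applying this to $w=x^*$ shows inductively that $x^*\in P_j$ for all $j$.

We next estimate volumes. In the coordinates of $T_j$, let $P^+=\{y\in P_j:\langle g,y\rangle\ge0\}$ and $\tau=\frac1{4n}$. The set $(1-\tau)P^++\tau g$ lies in $P_j\cap\{\ell_j\ge0\}$. Its volume is at least $\frac13(1-\tau)^n\operatorname{vol}P_j\ge\frac14\operatorname{vol}P_j$. Therefore

$$\operatorname{vol}P_k\le(3/4)^k\operatorname{vol}C.\tag{3.5}$$

Let $i$ be the index chosen at iteration $k$. Put $s=-\ell_i(c^k)>0$ and $t=s/(1+s)$, so that $(1-t)s=t$. For $j<k$ and $v\in C$, the choice of $i$ gives
$$\ell_j((1-t)c^k+tv)\le-(1-t)s+t=0.$$
Hence

$$(1-t)c^k+tC\subseteq P_k\subseteq P_i,\tag{3.6}$$

and $t\le(3/4)^{k/n}$ by (3.5).

Because $x^*\in P_k$ and $T_k$ is a rounding, the point $c^k-(x^*-c^k)/(2n)$ belongs to $P_k$. Evaluating $\ell_i$ there gives $\ell_i(x^*)\ge-(2n+1)s$.

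Choose $v\in C$ with $\ell_i(v)=1$, and set
$$\lambda=(2n+2)t\le\lambda_k,\qquad w=x^*+\lambda(v-x^*).$$
Then $w\in x^*+\lambda_k(C-x^*)$ and
$$\ell_i(w)\ge-(1-t)(2n+1)s+\lambda=t>0.$$
By (3.6), $t(v-x^*)$ is a difference of two points of $P_i$. Thus
$$\|T_i^{-1}(w)\|\le2n+(2n+2)\,4n\le18n^2.$$
Now (3.4) forces $\frac{z^i+w}2\notin U(z^i)$, and $z^i=x^k$. □

We can now state the main result.

**Theorem 3.2.** *Suppose that $(A0)$–$(A3)$ hold and that $K$ is compact. Let $D=\operatorname{diam}K$ and $\Delta=\max_{K\times K}f$, and run Algorithm 2 with $C=K$. Each iteration uses $O(n\log2n)$ sign queries in expectation, with an absolute constant. Almost surely, the following assertions hold for every $k$ with $\lambda_k\le\frac12$.*

(a) $\displaystyle\|x^k-x^*\|^2\le\frac{32\Delta}{\gamma\left\lfloor\frac kn\log_2\frac43-\log_2(4n)\right\rfloor}$.

(b) *If $(B1)$ holds on $K$, then* $\displaystyle\|x^k-x^*\|^2\le\frac{4n(16\beta\Delta+2D^2)}{\beta\gamma}\Big(\frac34\Big)^{k/n}$.

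(c) *If $(B2)$ holds on $K$, then* $\displaystyle\|x^k-x^*\|^2\le\frac{8H(4nD)^\nu}\gamma\Big(\frac34\Big)^{\nu k/n}$.

*In cases* (b) *and* (c)*, with the problem constants fixed, distance $\varepsilon\in\,]0,1[$ is reached with $O(n^2\log(2n)\log(2n/\varepsilon))$ sign queries in expectation.*

*Proof.* The cost follows from Proposition 3.1. For the estimates, apply Proposition 3.2 with $x=x^k$, $\lambda=\lambda_k$ and the point $w$ given by Proposition 3.3. In cases (b) and (c), they show that $k=O(n\log(2n/\varepsilon))$ iterations suffice. □

For the asymptotic rates, compactness is unnecessary and the optional conditions are needed only near $x^*$. Fix $x^0\in K$, and let $\widehat x^k$ be the $k$-th output of Algorithm 2 run on $C_k=K\cap\mathbb B(x^0,k)$. Restarting with $k=1,2,4,\dots$ at most doubles the number of iterations.

**Corollary 3.1.** *Suppose that $(A0)$–$(A3)$ hold, with $K$ possibly unbounded. Then, almost surely,*
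$$\|\widehat x^k-x^*\|^2=o(1/k).$$
*If $(B1)$ or $(B2)$ holds on a neighborhood of $x^*$ in $K$, then, with $\nu:=1$ in case $(B1)$,*
$$\limsup_{k\to\infty}\|\widehat x^k-x^*\|^{1/k}\le(3/4)^{\nu/(2n)}.$$

*Proof.* Fix $\delta\in\,]0,1]$. Put $V=K\cap\mathbb B(x^*,\delta)$ and $\lambda_k'=2k\lambda_k/\delta$, so that $\lambda_k'\to0$. Let $k$ be so large that $x^*\in C_k$ and $\lambda_k'\le\frac18$, and write $x=\widehat x^k$. Since $\operatorname{diam}C_k\le2k$, Proposition 3.3 gives
$$w\in x^*+\lambda_k'(V-x^*)\quad\text{with}\quad\frac{x+w}2\notin U(x).$$

We claim that $x\in V$ for all large $k$. If $x\notin V$, then $\|x-w\|>7\delta/8$. Let $x'\in[w,x]$ be at distance $3\delta/8$ from $w$. Then $x'\in V$ and $\|x'-x^*\|\ge\delta/4$.

Since $\frac{x+w}2\in[x',x]$ and $U(x)$ is convex, $x'\notin U(x)$. Hence $x\in U(x')$ by Remark 3.1(ii). The point $x'$ lies strictly between $x$ and $\frac{x'+w}2$, so $\frac{x'+w}2\notin U(x')$ by Remark 3.1(iii). For large $k$, this contradicts Proposition 3.2(a), applied to $x'$ with $C=V$ and $\lambda=\lambda_k'$. The claim follows.

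Proposition 3.2 now applies to $\widehat x^k$ with $C=V$ and $\lambda=\lambda_k'$. For small $\delta$, parts (b) and (c) give the linear rates. Part (a) gives
$$\limsup_{k\to\infty}k\|\widehat x^k-x^*\|^2\le\frac{32n}{\gamma\log_2(4/3)}\max_{V\times V}f.$$
By $(A0)$ and $(A1)$, the right-hand side tends to $0$ as $\delta\downarrow0$. □

**Remark 3.2.** We compare these results with [12].

(i) Adding an outer normal of $K$ to a strong subgradient gives another strong subgradient. At a boundary point of $K$, a nonempty strong subdifferential is therefore unbounded. Hence the boundedness assumption $(C2)$ of [12] excludes boundary iterates. None of our results assumes such a bound.

(ii) The estimate in [12, Corollary 3.1] contains the term $M^2\sum_{j\le k}\alpha_j^2$, which does not tend to zero, and that method need not converge linearly. Take $K=[-1,1]$, $f(x,y)=(y^2-x^2)/2$, $\gamma=\beta_k=1$, $\alpha_k=\frac1{k+1}$ and $x^1=\frac12$. Then $\xi^k=x^k$ is an admissible strong subgradient, and it produces $x^k=\frac1{2k}$.

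(iii) In [12, Lemma 2.4], quoted from [7], strong subgradients are stated to exist for every lower semicontinuous strongly quasiconvex function. We treat $(B1)$ as a hypothesis because it can fail. Let
$$K=[-1,1]\times[0,1],\qquad h(y)=\|y\|^2-\sqrt{|y_2|},\qquad f(x,y)=h(y)-h(x).$$
The function $h$ is strongly convex on $K$, so $(A0)$–$(A3)$ hold. For small $t>0$ we have $h(\pm t,4t^4)\le h(0)$. If $\xi\in\partial^K_{\beta,\gamma}h(0)$, adding (2.2) at these two points gives $8t^4\xi_2\le-\beta\gamma t^2$, which is impossible as $t\downarrow0$. Thus the subgradient step of [12] cannot be executed at the origin. Theorem 3.2(c) applies to this example with $\nu=\frac12$.

## 4 Applications and Lower Bounds

### 4.1 Fractional Programming

Let $K$ be a convex body on which the affine function $\langle c,\cdot\rangle+d$ is positive. Let $q_1,q_2$ be quadratic functions with positive definite Hessians, and put
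$$F(y)=\frac{Ay+b}{\langle c,y\rangle+d},\qquad\varphi(y)=\frac{\max\{q_1(y),q_2(y)\}}{\langle c,y\rangle+d}.$$
The inverse mixed variational inequality of [12, Example 4.1] is (EP) with
$$f(x,y)=\langle x,F(y)-F(x)\rangle+\varphi(y)-\varphi(x).$$

Up to a constant, $f(x,\cdot)$ is a strongly convex function divided by a bounded positive affine function, so $(A3)$ holds [12, Proposition 4.1]. Conditions $(A0)$, $(A1)$ and $(B2)$ with $\nu=1$ are clear, and $(A2)$ holds when $F$ is monotone on $K$. In that case Algorithm 2 converges linearly, even if the solution lies on the boundary of $K$ or at a kink of $\varphi$.

### 4.2 Lower Bounds

A *method with $N$ queries* makes at most $N$ adaptive sign queries, possibly at random, and then returns a point. Its other computations are unrestricted.

Let $\mathcal F_n$ be the class of monotone $C^\infty$ bifunctions on $K=\mathbb B(0,2)$ that satisfy $(A0)$ and for which each $f(x,\cdot)$ is $4$-Lipschitz and strongly convex with modulus $\frac12$.

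**Theorem 4.1.** *Let $n\ge4$ and $0<\varepsilon<1/(16n^2)$. Suppose that, for every $f\in\mathcal F_n$, a method with $N$ queries returns a point within $\varepsilon$ of $x^*$ with probability at least $\frac12$. Then*
$$N\ge\frac{n^2}{125\ln n}\,\ln\frac1{16n^2\varepsilon}.$$

*Proof. The instances.* Let $m=\lfloor n/2\rfloor$, $d=n-m$ and $\rho=\frac1{4m}$. For $i=1,\dots,m$, draw $\omega_i=(w_i,b_i)$ independently and uniformly from $\{w\in\mathbb R^d:\|w\|\le\rho\}\times[0,\rho]$. Independently, draw $\theta$ uniformly from $[\frac12,1]$. Put
$$a_i=(e_i,w_i)\in\mathbb R^m\times\mathbb R^d,\qquad V_i(x)=\langle a_i,x\rangle+b_i.$$
For $\sigma>0$, define
$$\pi_i(x)=\frac{e^{V_i(x)/\sigma}}{\sum_je^{V_j(x)/\sigma}},\qquad F_\sigma(x)=x+\sum_i\pi_i(x)a_i,$$
$$f_\sigma(x,y)=\langle F_\sigma(x),y-x\rangle+\frac\theta2\|y-x\|^2.$$

The map $F_\sigma$ is the gradient of $\frac12\|x\|^2+\sigma\ln\sum_ie^{V_i(x)/\sigma}$. It is thus strongly monotone with modulus $1$, and $f_\sigma$ is monotone. Also $\|\nabla_yf_\sigma\|\le\sqrt2+2$ on $K\times K$. Hence $f_\sigma\in\mathcal F_n$.

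The zero of $F_\sigma$ satisfies $x^*=-\sum_i\pi_ia_i$, where $\pi_i:=\pi_i(x^*)$. It lies in $K$ and solves (EP). Let $\pi_j\ge1/m$ be the largest weight. Then $V_i(x^*)\le V_j(x^*)$ gives $\pi_j-\pi_i\le2\rho^2+\rho\le\frac1{2m}$. Thus $\pi_i\ge\frac1{2m}$ for all $i$.

Write the output of the method as $-(p,q)\in\mathbb R^m\times\mathbb R^d$. If it is within $\varepsilon$ of $x^*$, then

$$\min_ip_i\ge\frac1{4m}\quad\text{and}\quad\Big\|\sum_ip_iw_i-q\Big\|\le2\varepsilon.\tag{4.1}$$

So (4.1) has probability at least $\frac12$ for every $\sigma>0$.

*Removing the smoothing.* For fixed $x$, almost surely a unique index $i(x)$ maximizes $V_i(x)$. As $\sigma\downarrow0$, the value $f_\sigma(x,y)$ then tends to
$$f_0(x,y):=\langle x+a_{i(x)},y-x\rangle+\frac\theta2\|y-x\|^2.$$
For $y\ne x$ this limit is almost surely nonzero, because of $\theta$.

Once its random choices are fixed, the method is a finite ternary tree. Hence, almost surely, its output for $f_\sigma$ equals its output for $f_0$ when $\sigma$ is small. By dominated convergence, (4.1) has probability at least $\frac12$ when the answers come from $f_0$. Fix $\theta$ and the random choices of the method so that this remains true with respect to $\omega=(\omega_1,\dots,\omega_m)$. We may assume that exactly $N$ queries are made.

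*Partition into boxes.* A *box* is an event of the form $\{\omega_1\in R_1,\dots,\omega_m\in R_m\}$. We discard null boxes. We build a record of the run such that each partial record describes a box.

Let $(x,y)$ be the next query. Conditionally on the current box, the variables $V_i(x)$ are independent and atomless. Using their quantiles, divide $\mathbb R$ into at most $m^4$ intervals, each of conditional probability at most $m^{-3}$ for every $V_i(x)$. There are two cases.

- If the largest $V_i(x)$ is alone in its interval, record one letter, consisting of $i$, the label of that interval and the sign of $f_0(x,y)$. This imposes a condition on $\omega_i$ and requires every other $V_j(x)$ to lie below the interval. It therefore describes a box, and it answers the query.
- Otherwise, record $m$ letters, namely the labels of the intervals containing $V_1(x),\dots,V_m(x)$. This also describes a box. Treat the same query again in the new box.

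The second case has conditional probability at most $\binom m2m^{-3}\le\frac1{2m}$. Its expected number of occurrences per query is thus at most $1/m$, and it contributes at most $N$ letters to the whole record on average. With probability at least $\frac34$, the complete record therefore has at most $5N$ letters.

The alphabet has at most $3m^5+m^4\le n^5$ letters, and no complete record is a prefix of another. So the complete records of length at most $5N$ describe at most $M=n^{25N}$ disjoint boxes. The output is constant on each of them, and the part of the event (4.1) inside these boxes has probability at least $\frac14$.

*Counting.* Let $R$ be one of these boxes, and choose $i$ with $\Pr(\omega_i\in R_i)\ge\Pr(R)^{1/m}$. For the output attached to $R$ and fixed $\omega_j$, $j\ne i$, condition (4.1) confines $w_i$ to a ball of radius $8m\varepsilon$. Such a ball has probability at most $(8m\varepsilon/\rho)^d\le(8n^2\varepsilon)^d$. Hence
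$$\Pr\big(R\text{ and (4.1)}\big)\le(8n^2\varepsilon)^d\Pr(R)^{1-1/m}.$$
Summing over the boxes and using Hölder's inequality, we obtain
$$\frac14\le(8n^2\varepsilon)^dM^{1/m}.$$
Since $d\ge2$, this gives $25N\ln n\ge md\ln\frac1{16n^2\varepsilon}$. Finally, $md\ge n^2/5$. □

For $\varepsilon\le n^{-5}$, the bound is $\Omega(n^2\log(1/\varepsilon)/\log n)$. Conversely, run Algorithm 2 for the number of iterations given by Theorem 3.2(c), and abort if it uses more than twice the bound on its expected cost. This is a method with $O(n^2\log n\log(1/\varepsilon))$ queries that succeeds on $\mathcal F_n$ with probability at least $\frac12$. The two bounds differ by a factor $O(\log^2n)$.

Proposition 3.1 uses pseudomonotonicity at pairs of points that do not involve $x^*$. The last result shows that the Minty condition cannot take its place.

**Theorem 4.2.** *Let $K=\mathbb B$ and, for $u\in K$, let*
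$$f_u(x,y)=\langle y-x,y-u\rangle+32\operatorname{dist}(y,[x,u]).$$
*Then $f_u$ satisfies $(A0)$, $(A1)$, $(A3)$ with $\gamma=2$, and $(B2)$ with $H=36$ and $\nu=1$. The point $u$ is the unique solution of* (EP) *and is a Minty solution. If, for every $u\in K$, a method with $N$ queries returns a point within $\frac14$ of $u$ with probability at least $\frac12$, then*
$$N\ge\frac{4^n-2}{16}.$$

*Proof.* The distance to $[x,u]$ is jointly continuous in $(x,y)$, and it is convex and $1$-Lipschitz in $y$. This gives the stated assumptions. We have $f_u(x,u)=0$ and $f_u(u,y)\ge0$ for all $x,y$, while $f_u(x,\frac{x+u}2)<0$ for $x\ne u$. This proves the assertions about $u$.

Suppose that $x\ne y$ and $f_u(x,y)\le0$. Then $\operatorname{dist}(y,[x,u])\le\|y-x\|/16$. Thus $u\neq x$, and the sine of the angle between $y-x$ and $u-x$ is at most $\frac1{16}$. Hence $u$ is within $\frac18$ of the line through $x$ and $y$. The points of $K$ with this property can be covered by eight balls of radius $\frac14$.

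Draw $u$ uniformly from $K$ and fix the random choices of the method. Consider the run in which every query with $x\ne y$ receives a positive answer and every query with $x=y$ receives the answer zero. The true run differs from it with probability at most $8N\,4^{-n}$. Its output is within $\frac14$ of $u$ with probability at most $4^{-n}$. Averaging over the random choices gives $\frac12\le(8N+1)4^{-n}$. □

## 5 Conclusions

Signs of the bifunction suffice to solve continuous, pseudomonotone, strongly quasiconvex equilibrium problems in $\mathbb R^n$. Linear convergence is attainable as soon as, near the solution, strong subgradients exist or the bifunction is Hölder continuous in its second argument. For Lipschitz problems at high accuracy the number of queries is nearly optimal, and a Minty solution alone does not allow a polynomial bound.

We have not closed the gap of order $\log^2n$ between Theorems 3.2 and 4.1. We have also not studied inexact signs or the numerical performance of the methods.
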